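\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}
\title{First Order Algorithms on a Nearly Convex Optimization Problem: The Threshold for Improved Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close to convex a problem must be for first order algorithms to beat the proximal gradient method. The objective is the sum of a convex function and a function $f$ with $L$-Lipschitz gradient, where $f$ is uniformly within $\delta$ of an unknown convex function. Let $\Delta$ be the initial gap, $\epsilon$ the stationarity tolerance, and $\kappa=L\Delta/\epsilon^2$. The threshold for $\delta$ is of order $(\epsilon^2/L)\ln^2\kappa$. Above it, the general nonconvex lower bound $\Omega(\kappa)$ holds with no loss. When $\delta$ is of smaller order, a variant of FISTA with fractional momentum needs only $o(\kappa)$ steps. The optimal convex complexity $\cO(\sqrt\kappa)$ is recovered when $\delta\le c\epsilon^2/(L\ln\ln\kappa)$. In terms of the distance $D$ to a minimizer, the optimal complexity jumps from $\Theta(\sqrt{LD/\epsilon})$ to $\Theta(LD\sqrt{L\delta}/\epsilon^2)$ within a polylogarithmic range of $\delta$.
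\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of finding an approximate stationary point depends heavily on convexity. Consider minimizing $f+h$, where $f$ has $L$-Lipschitz gradient and $h$ is convex, from a point with optimality gap $\Delta$ and distance $D$ to a minimizer. The proximal gradient method reaches tolerance $\epsilon$ in $\cO(L\Delta/\epsilon^2)$ steps, and for general $f$ this is optimal \cite{CDHS1}. Versions of this lower bound for a fixed instance and in fixed dimension are given in \cite{HJ,OPW}. For convex $f$, the optimal orders are $\sqrt{L\Delta}/\epsilon$ and $\sqrt{LD/\epsilon}$ \cite{CDHS2,KF,LPR}. Sim \cite{Sim} modifies FISTA \cite{BT} so that it solves the general problem and speeds up, unprompted, when $f$ is convex. This leads one to ask how nearly convex $f$ has to be for any speed-up to be possible.

\medskip
\noindent In \cite{Sim}, and in related work such as \cite{GL,KMM,LOZ,LMS}, nonconvexity is measured by the lower curvature $\underline m$ of $f$. This measure ignores the size of a nonconvex feature. A ripple of height $\delta$ and width $\sqrt{\delta/L}$ can make $\underline m$ of order $L$, however small $\delta$ is, and the bounds in these papers then show no improvement. We use the uniform distance $\delta$ from $f$ to the convex functions, a notion going back to Hyers and Ulam \cite{HU}. Put $\kappa=L\Delta/\epsilon^2$ and $\nu=L\delta/\epsilon^2$, so that $\nu$ expresses $\delta$ in units of the decrease guaranteed by one gradient step. We prove in Theorem \ref{thm:main} that the optimal dimension-free complexity $\cN$ satisfies
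\[
\begin{array}{ll}
\cN=\Theta(\sqrt\kappa) & \text{if }\nu\le c/\ln\ln\kappa,\\[2pt]
\cN=\cO\big(\kappa^{1-c/\sqrt{1+\nu}}\big) & \text{for every }\nu,\\[2pt]
\cN=\Theta(\kappa) & \text{if }\nu\ge C\ln^2\kappa.
\end{array}
\]
By the last line, a perturbation worth $\ln^2\kappa$ gradient steps removes the entire benefit of convexity. In comparison, the chain function in \cite{CDHS1} is at distance of order $\Delta$ from the convex functions. By the middle line, $\cN=o(\kappa)$ whenever $\nu=o(\ln^2\kappa)$, so the order of this threshold is exact. The theorem also covers bounds in terms of $D$.

\medskip
\noindent Earlier work on approximately convex functions, such as \cite{BLNR,RL}, concerns global minimization from function values. Work on inexact gradients \cite{dA,DGN,SLB} is closer to ours, and Proposition \ref{prop:fista} is an estimate of that type. However, $\nabla f$ can differ from the subgradients of the nearby convex function by an amount of order $\epsilon\sqrt\nu$. For large $\nu$, this error exceeds the tolerance, and such estimates give no acceleration at that tolerance. We know of no earlier lower bound for stationarity that exploits near convexity in this sense, and of no earlier acceleration result in this range.

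\medskip
\noindent We borrow several ideas. The analysis of fractional momentum compares each iterate with later ones, as in \cite{KF} and in the theory of noncausal multipliers \cite{ZF}. Our second algorithm increases a regularization parameter in stages, as in \cite{AZ,LOZ}. The hard function combines a smoothed maximum of affine functions \cite{GN}, the chain of \cite{CDHS1}, gating by tail norms as in \cite{ACD}, and the square root of the summation matrix (see, for example, \cite{FHU}). The logarithm in the threshold is the one familiar from triangular truncation \cite{KP}.

\medskip
\noindent Section \ref{sec:problem} describes the problem and two algorithms. Section \ref{sec:technical} contains the basic estimates and the hard function. The complexity bounds are proved in Section \ref{sec:rates}, and Section \ref{sec:conclusion} concludes.

\subsection{Notations and facts}

Norms are Euclidean norms or the induced operator norms. The letters $c,C$, with or without subscripts, denote positive absolute constants, and the constants in $\cO,\Omega,\Theta$ are absolute. We use three classical facts.

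First, every finite matrix with zero diagonal and off-diagonal entries $1/(l-i)$ has norm at most $\pi$ (Hilbert's inequality). Second, a symmetric nonnegative matrix $B$ with $Bw\le\lambda w$ for a positive vector $w$ has norm at most $\lambda$ (Schur's test). Third, if $G$ is convex and $\ell$-Lipschitz, its Moreau envelope $F(p)=\min_{p'}\{G(p')+\frac12\|p'-p\|^2\}$ has $1$-Lipschitz gradient and the same infimum as $G$, and
\begin{equation}\label{eq:moreau}
0\le G-F\le \ell^2/2,\qquad \nabla F(p)\in\partial G(p-\nabla F(p)).
\end{equation}

\section{A Nearly Convex Problem and Two Variants of FISTA}\label{sec:problem}

The problem we study is
\begin{equation}\label{eq:problem}
\min_{y\in\Re^n}\ \phi(y):=f(y)+h(y).
\end{equation}
Here $h$ is proper, lower semicontinuous and convex, and $\nabla f$ is $L$-Lipschitz on $\Re^n$. We assume that $f$ is \emph{$\delta$-convex}, meaning that
\[
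g\le f\le g+\delta\quad\text{for some convex }g:\Re^n\to\Re .
\]
Algorithms have no access to $g$. We are given $y_0\in\dom h$, and some minimizer $y^*$ satisfies $\phi(y_0)-\phi(y^*)\le\Delta$ and $\|y_0-y^*\|\le D$. One of $\Delta,D$ may be infinite. As in \cite{Sim}, a pair $(y,v)$ is an \emph{$\epsilon$-approximate solution} if $v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\epsilon$.

Let $\cN$ be the least number of evaluations of $(f,\nabla f)$ with which a deterministic algorithm can find such a solution for all these problems, in every dimension. The algorithm knows $h$ and the parameters. From now on we write
\begin{equation}\label{eq:kappa}
\bar\Delta=\min\big\{\Delta,\ D(\epsilon+\sqrt{L\delta}),\ LD^2\big\},\qquad
\kappa=\frac{L\bar\Delta}{\epsilon^2},\qquad \nu=\frac{L\delta}{\epsilon^2}.
\end{equation}
For $D=\infty$ this is the notation of the introduction.

Let $\ell_f(u;x)=f(x)+\langle\nabla f(x),u-x\rangle$ and
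\begin{align*}
T(x)&={\rm argmin}_u\big\{\ell_f(u;x)+h(u)+\tfrac L2\|u-x\|^2\big\},\\
v(x)&=\nabla f(T(x))-\nabla f(x)+L(x-T(x)).
\end{align*}
Then $v(x)\in\nabla f(T(x))+\partial h(T(x))$, and we have the standard inequalities
\begin{equation}\label{eq:descent}
\|v(x)\|\le2L\|x-T(x)\|,\qquad \phi(T(x))\le\phi(x)-\tfrac L2\|x-T(x)\|^2 .
\end{equation}
We call an application of $T$ a \emph{step}. It uses one resolvent of $h$ and at most two evaluations of $(f,\nabla f)$. FISTA starts from $z_0=y_0$ and $t_0=0$, and computes
\[
x_k=y_{k-1}+\frac{z_{k-1}-y_{k-1}}{t_k},\quad y_k=T(x_k),\quad z_k=y_{k-1}+t_k(y_k-y_{k-1}),
\]
where $t_k\ge1$ solves $t_k^2-t_k=t_{k-1}^2$. Thus $k/2\le t_k\le k$ and $\sum_{i\le k}t_i=t_k^2$.

Both algorithms below take a bound $\Gamma\ge\phi(y_0)-\phi(y^*)$ with $\kappa_0:=L\Gamma/\epsilon^2\ge1$. The first uses fractional momentum and applies for every $\nu$.

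\algrule
\centerline{\bf Algorithm fFISTA}
\algrule
\noindent{\bf Initialization}: Given an integer $m\ge1$, set $k=1$ and
\[
\beta=\frac1{256\sqrt m},\qquad H=\frac{m\epsilon^2}{8L},\qquad N=\Big\lceil(\Gamma/H)^{1/(1+\beta)}\Big\rceil .
\]
Let $\theta_1=\beta$ and $\theta_{j+1}=\theta_j(j-\beta)/(j+1)$.

\smallskip\noindent{\bf Step 1}. Set $x_k=y_{k-1}+\sum_{j=1}^{k-1}\theta_j(y_{k-j}-y_{k-j-1})$.

\smallskip\noindent{\bf Step 2}. Obtain $y_k$ from $x_k$ by applying $T$ successively $m$ times.

\smallskip\noindent{\bf Step 3}. If $\phi(y_0)-\phi(y_k)\ge kHN^\beta/4$, restart: replace $y_0$ by $y_k$ and set $k=1$. Otherwise increase $k$ by one. Go to Step 1.

\smallskip\noindent{\bf Termination}: Whenever $T$ is applied at a point $x$ with $\|v(x)\|\le\epsilon$, output $(T(x),v(x))$.
\algrule

\noindent The second algorithm uses FISTA inside a proximal point scheme and is meant for small $\nu$.

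\algrule
\centerline{\bf Algorithm pFISTA}
\algrule
\noindent{\bf Initialization}: Given an integer $J\ge1$, set $w=y_0$, $j=1$, $p=\lceil\log_2(72\kappa_0)\rceil$ and $b=\lceil p/(2^J-1)\rceil$. For $i\ge0$, let
\[
b_i=\min\{p,\ b(2^i-1)+i\},\qquad \lambda_i=2^{1+b_i-p}L .
\]
\noindent{\bf Step 1}. Set $w_0=w$ and $B=\lambda_j/\lambda_{j-1}$. For $t=0,\dots,B-1$, let $\psi_t=\phi+\frac{\lambda_j}2\|\cdot-w_t\|^2$, with the quadratic regarded as part of $h$. Obtain $w_{t+1}$ from $w_t$ by $j$ consecutive runs of FISTA on $\psi_t$, each of $\lceil8\sqrt{L/\lambda_j}\rceil$ steps.

\smallskip\noindent{\bf Step 2}. Set $w=w_t$, where $t<B$ minimizes $\sigma_t:=\lambda_j[\phi(w_t)-\psi_t(w_{t+1})]$.

\smallskip\noindent{\bf Termination}: If $\lambda_j=2L$, output $(T(w),v(w))$. Otherwise increase $j$ by one and go to Step 1.
\algrule

\begin{remark}
The weights $\theta_j$ are positive and decreasing, and $1-\sum_{j\ge1}\theta_jt^j=(1-t)^\beta$. The choice $\beta=0$ would give the proximal gradient method. The choice $\beta=1$ would give momentum one, the limiting momentum of FISTA.
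\end{remark}

\noindent The property of these weights that we need is the following bound, which is uniform in $N$.

\begin{proposition}\label{prop:matrix}
Let $0<\beta\le1/4$, and let $P$ be the $N\times N$ lower triangular Toeplitz matrix with first column $(1,-\theta_1,\dots,-\theta_{N-1})$. Then $\|P^\top P^{-1}-I\|\le16\beta$. The $i$th row sum of $P$ is $\alpha_{i-1}$, where $\alpha_i=\prod_{j=1}^i(1-\beta/j)$, and $\alpha_{i-1}\le i^{-\beta}$.
\end{proposition}

\begin{proof}
Let $\gamma_i=\prod_{j=1}^i(1+\beta/j)$. The numbers $\alpha_i$ and $\gamma_i$ are the Taylor coefficients of $(1-t)^{\beta-1}$ and $(1-t)^{-\beta-1}$. This gives the row sums, and their bound follows from $\sum_{j<i}1/j\ge\ln i$. Taking differences, the coefficients of $(1-t)^{\beta}$ and $(1-t)^{-\beta}$ are
\[
p_i=\frac{\beta\alpha_i}{\beta-i},\qquad q_i=\frac{\beta\gamma_i}{\beta+i}.
\]
Reversing the order of rows and columns turns $P^\top P^{-1}$ into $W=PP^{-\top}$. With indices starting at zero, $W_{il}=\sum_{j=0}^{\min(i,l)}p_{i-j}q_{l-j}$. We claim that
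\[
W_{il}=\frac{\beta\alpha_i\gamma_l}{\beta+l-i}.
\]
This holds if $i=0$ or $l=0$. It then follows by induction from $W_{il}-W_{i-1,l-1}=p_iq_l$, because
\[
\frac{\beta\alpha_i\gamma_l}{\beta+l-i}\Big(1-\frac{il}{(i-\beta)(l+\beta)}\Big)=p_iq_l .
\]
Hence $W={\rm diag}(\alpha_i\gamma_i)(X+Y)$, where $X_{il}=\beta/(\beta+l-i)$ and $Y_{il}=(\gamma_l/\gamma_i-1)X_{il}$. Note that $1-2\beta^2\le\alpha_i\gamma_i\le1$.

For integers $k\neq0$ we have $|k+\beta|\ge\frac34|k|$ and $|\beta/(k+\beta)-\beta/k|\le\frac43\beta^2/k^2$. Hilbert's inequality and Schur's test give $\|X-I\|\le\pi\beta+\frac49\pi^2\beta^2\le4.3\beta$.

For $l\ne i$, put $a=i+\frac12$, $a'=l+\frac12$ and $t=a'/a$. Since $1/j\le\ln\frac{j+1/2}{j-1/2}$, we have $|\gamma_l/\gamma_i-1|\le|t^\beta-1|$. The quotient $(t^\beta-1)/(t-1)$ is at most $t^{-3/4}$ for $t>1$, and at most $1$ for $t<1$. Therefore
\[
|Y_{il}|\le\tfrac43\beta\,\max(a,a')^{-3/4}\min(a,a')^{-1/4},\qquad Y_{ii}=0 .
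\]
Comparison with integrals gives
\[
a^{-3/4}\sum_{a'<a}(a')^{-3/4}+a^{-1/4}\sum_{a'>a}(a')^{-5/4}\le8a^{-1/2}.
\]
So $\|Y\|\le\frac{32}3\beta$, by Schur's test with the vector $(a^{-1/2})$. Altogether, $\|W-I\|\le15\beta+2\beta^2\le16\beta$.
\end{proof}

\section{Technical Preliminaries}\label{sec:technical}

\begin{proposition}\label{prop:basic}
For every $x$ there is a vector $e$, with $\|e\|^2\le2L\delta$, such that $y=T(x)$ satisfies, for all $u\in\dom h$,
\begin{equation}\label{eq:basic}
\phi(y)\le\phi(u)+\delta+\langle e,x-u\rangle+\tfrac L2\big(\|u-x\|^2-\|u-y\|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Choose $e$ with $\nabla f(x)+e\in\partial g(x)$. For all $u\in\Re^n$,
\[
\ell_f(u;x)-\delta+\langle e,u-x\rangle\le g(u)\le f(u)\le\ell_f(u;x)+\tfrac L2\|u-x\|^2 .
\]
Taking $u=x+e/L$ bounds $\|e\|$. The function minimized by $T(x)$ majorizes $\phi$ and is $L$-strongly convex. Hence $\phi(y)\le\ell_f(u;x)+h(u)+\frac L2(\|u-x\|^2-\|u-y\|^2)$. The displayed lower bound on $f(u)$ now gives \eqref{eq:basic}.
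\end{proof}

\begin{proposition}\label{prop:fista}
For $k\ge1$, the iterates of FISTA satisfy
\[
\phi(y_k)-\phi(y^*)\le\frac{4L\|y_0-y^*\|^2}{k^2}+6k^2\delta .
\]
\end{proposition}

\begin{proof}
Let $V_i=t_i^2[\phi(y_i)-\phi(y^*)]+\frac L2\|z_i-y^*\|^2$. Apply \eqref{eq:basic} at $x_i$ with $u=y_{i-1}$ and $u=y^*$, and add the results with weights $t_i^2-t_i$ and $t_i$. Since $z_{i-1}=t_ix_i-(t_i-1)y_{i-1}$ and $z_i=t_iy_i-(t_i-1)y_{i-1}$, we obtain
\[
V_i\le V_{i-1}+t_i^2\delta+t_i\langle e_i,z_{i-1}-y^*\rangle .
\]
Thus $V=\max_{i\le k}V_i$ satisfies $V\le V_0+kt_k^2\delta+2t_k^2\sqrt{\delta V}$. It follows that $V\le2V_0+2kt_k^2\delta+4t_k^4\delta$. Divide by $t_k^2$ and use $k/2\le t_k\le k$.
\end{proof}

\noindent For $w\in\dom h$, define
\[
S_\lambda(w)=\lambda\Big[\phi(w)-\min_u\big\{\phi(u)+\tfrac\lambda2\|u-w\|^2\big\}\Big].
\]

\begin{proposition}\label{prop:stage}
The point $w$ selected in stage $j$ of Algorithm pFISTA satisfies
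\[
(1-4^{-j})S_{\lambda_j}(w)\le S_{\lambda_{j-1}}(w_0)+802L\delta .
\]
Moreover, $\|v(w)\|^2\le12S_{2L}(w)$ for every $w\in\dom h$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_j\le2L$. Let $u^*$ minimize $\psi_t$, and put ${\rm gap}(u)=\psi_t(u)-\psi_t(u^*)$. Replacing $f$ by $g$ in $\psi_t$ gives a $\lambda$-strongly convex function. Its minimizer $\tilde u$ satisfies $\frac\lambda2\|u-\tilde u\|^2\le{\rm gap}(u)+\delta$ for all $u$. Hence
\[
\|u-u^*\|^2\le(4/\lambda)({\rm gap}(u)+2\delta).
\]
Each run of FISTA has between $8\sqrt{L/\lambda}$ and $10\sqrt{L/\lambda}$ steps. By Proposition \ref{prop:fista}, it takes $u$ to a point $u^+$ with $\lambda\,{\rm gap}(u^+)\le\frac14\lambda\,{\rm gap}(u)+601L\delta$. Since $\lambda\,{\rm gap}(w_t)=S_\lambda(w_t)$, after $j$ runs we have
\[
\sigma_t\ge(1-4^{-j})S_\lambda(w_t)-802L\delta .
\]
On the other hand, by the Cauchy--Schwarz inequality,
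\[
\frac1B\sum_{t<B}\sigma_t\le\frac\lambda B\Big[\phi(w_0)-\phi(w_B)-\frac\lambda{2B}\|w_B-w_0\|^2\Big]\le S_{\lambda/B}(w_0).
\]
The first claim follows.

For the second claim, let $d=T(w)-w$. Optimality of $T(w)$ gives $\langle\nabla f(w),d\rangle+h(w+d)-h(w)\le-L\|d\|^2$. By convexity of $h$ and smoothness of $f$,
\[
\phi(w+d/3)+L\|d/3\|^2\le\phi(w)-L\|d\|^2/6 .
\]
So $S_{2L}(w)\ge L^2\|d\|^2/3$, and \eqref{eq:descent} completes the proof.
\end{proof}

\noindent We now build the function used in the lower bound. It is a smoothed maximum of $K$ nearly affine pieces and a constant. Each piece carries a nonconvex chain of length $m$. The nonconvexities of the pieces do not add up in a maximum, but an algorithm has to pass through all $K$ chains in turn.

\begin{proposition}\label{prop:hard}
Let $K,m$ be positive integers with $\tau:=\sqrt m\ge\Lambda:=1+\ln K$, and let $\eta=1/(2\sqrt K)$. There is a function $\hat f:\Re^{Km}\to\Re$ with the following properties, for an absolute constant $C_1\ge1$.
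\begin{enumerate}
\item[(a)] $\nabla\hat f$ is $C_1$-Lipschitz, $\hat f$ is $C_1m$-convex, $\hat f$ has a minimizer of norm at most $C_1K\tau$, and $\hat f(0)-\min\hat f\le C_1Km$.
\item[(b)] If $|z_i|<\eta$ for all $i\ge t$, then $\partial_i\hat f(z)=0$ for all $i>t$.
\item[(c)] If $|z_{Km}|<\eta$, then either $\|\nabla\hat f(z)\|\ge\tau/(2\Lambda)$, or $\partial_i\hat f(z)\le-\frac12\max\{1,|z_i|\}$ for some $i$.
\item[(d)] $\langle\nabla\hat f(z),z\rangle\ge-C_1Km$ for all $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split $z$ into consecutive blocks $z^1,\dots,z^K\in\Re^m$. Let $x_k=z^k_m$ be the last entry of block $k$, and $x=(x_1,\dots,x_K)$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix also a smooth nondecreasing $\Phi\ge0$ with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

\medskip\noindent\emph{The chain.}
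Define $\omega$ by $\omega(0)=0$ and $\omega'(t)=|t|\chi(|t|)[1-\chi(|t|/(4\tau))]$. For $w\in\Re^m$, with $w_0=1$, let
\[
M(w)=\sum_{i=1}^m\big[\chi(-w_{i-1})\Phi(-w_i)-\chi(w_{i-1})\Phi(w_i)\big]-\omega(w_m).
\]
The sum has bounded terms and a tridiagonal Hessian with bounded entries. Its $i$th partial derivative is bounded and vanishes for $|w_i|\ge2$. Also $|\omega''|\le C$, and $\omega'$ vanishes outside $[-4\tau,4\tau]$. Hence
\begin{equation}\label{eq:M}
|M|\le C_0m,\quad\|\nabla M\|\le C_0\tau,\quad\|\nabla^2M\|\le C_0,\quad|\langle\nabla M(w),w\rangle|\le C_0m .
\end{equation}
Every term of $M$ is nonincreasing in every variable, and $\partial_iM(w)=0$ if $|w_{i-1}|,|w_i|\le\frac12$. Furthermore,
\begin{equation}\label{eq:Mslope}
|w_m|\le2\tau\quad\Longrightarrow\quad\partial_iM(w)\le-\max\{1,|w_i|\}\ \text{ for some }i .
\end{equation}
Indeed, take the first $i$ with $|w_i|<1$ and use the $i$th term of the sum. If there is no such $i$, take $i=m$ and use $\omega'(w_m)=|w_m|$.

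\medskip\noindent\emph{The gate.}
Let $q(t)=\max\{|t|-\eta,0\}^2$, and define $\Psi:\Re^K\to\Re^K$ by
\[
s_j=\frac1m\sum_{i\ge j}q(x_i),\qquad\Psi_j(x)=\chi(s_j)x_j .
\]
Let $l=l(x)$ be the first index with $s_l<1$, or $l=K+1$ if there is none. For $j<l$ we have $\chi(s_j)=1$ and $\chi'(s_j)=\chi''(s_j)=0$. The remaining entries satisfy
\begin{equation}\label{eq:tail}
\|(x_j)_{j\ge l}\|\le\tau+\eta\sqrt K\le2\tau .
\end{equation}
In particular $\|\Psi(x)-x\|\le2\tau$. Let dots denote derivatives along a unit vector $d$. For $j\ge l$ we have $|\dot s_j|\le2/\tau$ and, off the hyperplanes $|x_i|=\eta$, $|\ddot s_j|\le2/m$. Moreover,
\[
\dot\Psi_j=\chi d_j+\chi'\dot s_jx_j,\qquad
\ddot\Psi_j=2\chi'\dot s_jd_j+(\chi''\dot s_j^2+\chi'\ddot s_j)x_j .
\]
With \eqref{eq:tail}, this shows that the Jacobian $\Psi'$ is bounded by $C$ and is $(C/\tau)$-Lipschitz. For $j\ge l$ we also have $|\langle\nabla s_j,x\rangle|\le8$, so that
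\begin{equation}\label{eq:radial}
\|\Psi'(x)x-\Psi(x)\|\le C\tau .
\end{equation}

\medskip\noindent\emph{The convex part.}
Let $a_j=\prod_{i=1}^j(1-\frac1{2i})$ be the Taylor coefficients of $(1-t)^{-1/2}$. Let $A$ be the lower triangular Toeplitz matrix with first column $(a_0,\dots,a_{K-1})$. Then $A^2$ is the lower triangular matrix of ones. Since $(1-\frac1{2i})^2\le\frac i{i+1}$, we have $a_j^2\le1/(j+1)$. So all rows and columns of $A$ have norm at most $\sqrt\Lambda$. With $\mathbf e_k$ the coordinate vectors of $\Re^K$, put
\[
r_k=\frac{\tau}{\sqrt\Lambda}A\mathbf e_k+\tau\mathbf e_K,\qquad k=1,\dots,K .
\]
Each $r_k$ is nonnegative, is supported on indices $\ge k$, and has norm at most $2\tau$. Let $E=(2C_0+27)m$. On $\Re^K\times\Re^K$, define
\[
G_k(x,b)=-\langle r_k,x\rangle+\tau b_k-kE\quad(k\le K),\qquad G_{K+1}=-(K+1)E .
\]
These functions are $3\tau$-Lipschitz. Let $F$ be the Moreau envelope of $G=\max_kG_k$, and set
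\[
\hat f(z)=F(\Xi(z)),\qquad \Xi(z)=\big(\Psi(x),\,(M(z^k)/\tau)_{k\le K}\big).
\]

By \eqref{eq:moreau}, $\nabla F(\Xi(z))=\sum_{k=1}^{K+1}\mu_k\nabla G_k$ for a probability vector $\mu$. It is supported on pieces that are maximal at a point within $3\tau$ of $\Xi(z)$. Thus
\begin{equation}\label{eq:active}
\mu_k>0\quad\Longrightarrow\quad G_k(\Xi(z))\ge G(\Xi(z))-18m .
\end{equation}
For $k\ge l$, \eqref{eq:M} and \eqref{eq:tail} give $|G_k(\Xi(z))+kE|\le(C_0+4)m$. By the choice of $E$, it follows that
\begin{equation}\label{eq:future}
\mu_k=0\quad\text{for }k>l .
\end{equation}
Put $\xi=\sum_{k\le K}\mu_kr_k$, so that $\xi\ge0$ and $\|\xi\|\le2\tau$. The chain rule gives
\begin{align}
\frac{\partial\hat f}{\partial z^k_i}&=\mu_k\partial_iM(z^k)\qquad(i<m),\label{eq:grad1}\\
\frac{\partial\hat f}{\partial x_k}&=\mu_k\partial_mM(z^k)-\chi(s_k)\xi_k-\frac{q'(x_k)}m\sum_{j\le k}\chi'(s_j)x_j\xi_j .\label{eq:grad2}
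\end{align}

\medskip\noindent\emph{Proof of (a).}
The blocks are disjoint, so $\|\Xi'\|\le C$. Write
\[
\nabla\hat f(\tilde z)-\nabla\hat f(z)=\Xi'(\tilde z)^\top[\nabla F(\Xi(\tilde z))-\nabla F(\Xi(z))]+[\Xi'(\tilde z)-\Xi'(z)]^\top\nabla F(\Xi(z)).
\]
The first term has norm at most $C\|\tilde z-z\|$. The second is made up of $[\Psi'(x)-\Psi'(\tilde x)]^\top\xi$ and the blocks $\mu_k[\nabla M(\tilde z^k)-\nabla M(z^k)]$, so it obeys the same bound.

The function $z\mapsto G(x,0)$ is convex, and $|\hat f(z)-G(x,0)|\le(\frac92+4+C_0)m$. So $\hat f$ is $Cm$-convex. Next, $\hat f\ge-(K+1)E$ and $\hat f(0)\le C_0m$. Finally, take $x_K=[(K+1)E+C_0m]/\tau$ and all other entries of $z$ zero. Then $\Psi(x)=x$ and $G(\Xi(z))=-(K+1)E$, so this point is a minimizer.

\medskip\noindent\emph{Proof of (b).}
Let index $t$ belong to block $k$. Then $s_j=0$ and $q'(x_j)=0$ for all $j\ge k$, and $l\le k$. So the last two terms of \eqref{eq:grad2} vanish for these blocks. The terms involving $M$ vanish in blocks after $k$ by \eqref{eq:future}. They vanish for indices after $t$ in block $k$, because both the entry and its predecessor are smaller than $\frac12$ in absolute value.

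\medskip\noindent\emph{Proof of (c).}
Here $l\le K$. For $k<l$, \eqref{eq:grad2} gives $\partial\hat f/\partial x_k\le-\xi_k\le0$, and we have $\xi_k=(\tau/\sqrt\Lambda)(A\bar\mu)_k$ with $\bar\mu=(\mu_1,\dots,\mu_K)$. Using row $l-1$ of $A^2$ (the sums are empty if $l=1$),
\[
\sum_{k<l}\mu_k=\frac{\sqrt\Lambda}\tau\sum_{k<l}a_{l-1-k}\,\xi_k\le\frac\Lambda\tau\|\nabla\hat f(z)\| .
\]
If $\|\nabla\hat f(z)\|<\tau/(2\Lambda)$, then \eqref{eq:future} gives $\mu_l\ge\frac12$. For $k=l$, only $j=l$ contributes to the sum in \eqref{eq:grad2}, and $q'(x_l)x_l\ge0$. Therefore $\partial\hat f/\partial z^l_i\le\mu_l\partial_iM(z^l)$ for all $i\le m$. Now apply \eqref{eq:tail} and \eqref{eq:Mslope}.

\medskip\noindent\emph{Proof of (d).}
By \eqref{eq:M} and \eqref{eq:radial}, $\langle\nabla\hat f(z),z\rangle\ge-\langle\xi,\Psi(x)\rangle-Cm$. If $k\le K$ and $\mu_k>0$, then \eqref{eq:active} and $G\ge-(K+1)E$ give $-\langle r_k,\Psi(x)\rangle\ge-CKm$. Sum with the weights $\mu_k$.
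\end{proof}

\section{Iteration Complexity - Upper and Lower Bounds}\label{sec:rates}

The analysis of Algorithm fFISTA rests on the next lemma.

\begin{lemma}\label{lem:key}
If $m\ge32\nu$, then Algorithm fFISTA restarts or terminates within $N$ iterations of each start.
\end{lemma}

\begin{proof}
Suppose that iterations $1,\dots,N$ are completed with neither event. In iteration $k$, let $u_0=x_k$ and $u_i=T(u_{i-1})$, so that $u_m=y_k$. Put
\[
H_k=\frac L2\sum_{i=1}^m\|u_i-u_{i-1}\|^2,\qquad s_k=y_k-x_k .
\]
By \eqref{eq:descent}, $H_k\ge H\ge4\delta$. Apply \eqref{eq:basic} to the first step and \eqref{eq:descent} to the others. With $r_k=e+L(u_0-u_1)$, this gives
\begin{equation}\label{eq:block}
\phi(y_k)+\tfrac34H_k\le\phi(u)+\langle r_k,x_k-u\rangle\qquad\text{for all }u\in\dom h .
\end{equation}
Moreover,
\begin{equation}\label{eq:sizes}
\|r_k\|^2\le\tfrac92LH_k,\qquad\|s_k\|^2\le2mH_k/L .
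\end{equation}

Let $d_k=y_k-y_{k-1}$ and $D_k=\phi(y_{k-1})-\phi(y_k)$. Write $\mathbf d,\mathbf s,\mathbf D$ for the corresponding sequences of length $N$, and let matrices act on the index $k$. Step 1 says that $\mathbf s=P\mathbf d$. Consider
\[
\bar y_k:=y_k-\frac{(P^\top\mathbf d)_k}{1+\beta}=y_{k-1}+\frac1{1+\beta}\Big(\beta d_k+\sum_{j=1}^{N-k}\theta_jd_{k+j}\Big).
\]
The coefficients of $d_k,d_{k+1},\dots$ are nonincreasing and lie in $[0,1]$. So $\bar y_k$ is a convex combination of $y_{k-1},\dots,y_N$. The same combination of the values $\phi(y_i)$ equals $\phi(y_k)+(P^\top\mathbf D)_k/(1+\beta)$. Average \eqref{eq:block} over $u=y_{k-1},\dots,y_N$ with these weights, and multiply by $1+\beta$. We obtain
\[
\tfrac34H_k\le(P^\top\mathbf D)_k+\big\langle r_k,\big([P^\top P^{-1}-(1+\beta)I]\mathbf s\big)_k\big\rangle .
\]
By Proposition \ref{prop:matrix} and \eqref{eq:sizes}, the inner products sum to at most $17\beta\cdot3\sqrt m\sum_kH_k\le\frac14\sum_kH_k$. Therefore
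\begin{equation}\label{eq:key}
\tfrac12NH\le\sum_{k=1}^N(P^\top\mathbf D)_k=\sum_{i=1}^N\alpha_{i-1}D_i .
\end{equation}
Since there was no restart, $\sum_{i\le k}D_i<kHN^\beta/4$ for every $k\le N$. The $\alpha_i$ are positive and decreasing, so summation by parts gives
\[
\sum_{i=1}^N\alpha_{i-1}D_i<\frac{HN^\beta}4\sum_{i=1}^N\alpha_{i-1}\le\frac{HN^\beta}4\cdot\frac{N^{1-\beta}}{1-\beta}\le\tfrac12NH .
\]
This contradicts \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] If $m\ge32\nu$, Algorithm fFISTA outputs an $\epsilon$-approximate solution in $\cO(\kappa_0^{1/(1+\beta)})$ steps.
\item[(b)] If $J\nu\le1/30000$, Algorithm pFISTA outputs an $\epsilon$-approximate solution in $\cO(\kappa_0^{1/2+2^{-J}})$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A run of $k$ iterations that ends in a restart lowers $\phi$ by at least $kHN^\beta/4$. All such runs together thus contain at most $4\Gamma/(HN^\beta)\le4N$ iterations. By Lemma \ref{lem:key}, the algorithm terminates within $5mN$ steps. Note that $m^\beta\le2$.

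If $m\le8\kappa_0$, then $5mN\le10m(8\kappa_0/m)^{1/(1+\beta)}\le160\kappa_0^{1/(1+\beta)}$. If $m>8\kappa_0$, the first iteration is the proximal gradient method from $y_0$, and it terminates within $\lceil8\kappa_0\rceil$ steps by \eqref{eq:descent}. In this case $\kappa_0\le m^\beta\kappa_0^{1/(1+\beta)}$, so the bound holds again.

(b) There are at most $J$ stages, and $S_{\lambda_0}(y_0)\le\lambda_0\Gamma\le\epsilon^2/36$. Since $\prod_j(1-4^{-j})\ge2/3$, Proposition \ref{prop:stage} gives, at termination,
\[
\|v(w)\|^2\le12\cdot\tfrac32\big(\epsilon^2/36+802JL\delta\big)\le\epsilon^2 .
\]
If stage $j$ is executed, then $b_{j-1}<p$, and so $b_j/2-b_{j-1}\le b/2+1-j/2$. The number of steps in that stage is at most
\[
10j\,2^{b_j-b_{j-1}}\sqrt{L/\lambda_j}\le20j\,2^{-j/2}\,2^{(p+b)/2}.
\]
Sum over $j$, and use $(p+b)/2\le p(\frac12+2^{-J})+\frac12$ and $2^p\le144\kappa_0$.
\end{proof}

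\noindent We turn to the lower bound.

\begin{theorem}\label{thm:lower}
If $\kappa\ge C$ and $\nu\ge C\ln^2\kappa$, every deterministic algorithm needs at least $c\kappa$ evaluations on some instance of Problem \eqref{eq:problem}. This holds with $h=0$. It also holds when $h$ is the indicator of a sufficiently large ball centered at $y_0$, and radius $D\ln\kappa$ suffices. The same bound applies to randomized algorithms that succeed with probability at least $1/2$ and whose queries and output lie in a ball of prescribed radius about $y_0$.
\end{theorem}

\begin{proof}
Let $\bar\nu=\min\{\nu,\kappa\}$, $m=\lfloor c_1\bar\nu\rfloor$ and $K=\lfloor\kappa/\bar\nu\rfloor$, with $c_1$ small. For $C$ large we have $\sqrt m\ge1+\ln K$ and $c_1\kappa/4\le Km\le c_1\kappa$. By \eqref{eq:kappa}, we also have
\[
K\sqrt m\le\sqrt{c_1}\,\kappa/\sqrt{\bar\nu}\le2\sqrt{c_1}\,LD/\epsilon .
\]
The quantities $L\delta/\epsilon^2$, $L\Delta/\epsilon^2$ and $LD/\epsilon$ are unchanged when the variable and the objective are rescaled. So we may assume that $L=C_1$ and $\epsilon=1/16$.

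Let $Q=Km$, $y_0=0$ and $f(y)=\hat f(U^\top y)$, where $U$ has orthonormal columns $u_1,\dots,u_Q$. Let $h$ be zero, or the indicator of the ball of radius $R\ge8C_1K\tau\Lambda$. If $c_1$ is small enough, Proposition \ref{prop:hard}(a) shows that this problem satisfies our assumptions, and $R=D\ln\kappa$ is admissible.

We claim that there is no $\epsilon$-approximate solution $(y,v)$ for which $z=U^\top y$ has $|z_Q|<\eta$. Suppose otherwise, and write $v=U\nabla\hat f(z)+\lambda y$. Here $\lambda\ge0$, and $\lambda=0$ unless the ball is present and $\|y\|=R$. In the latter case, taking the inner product with $y$ and using Proposition \ref{prop:hard}(d) gives
\[
\lambda R\le\frac1{16}+\frac{C_1Km}R\le\frac{3\tau}{16\Lambda}.
\]
In all cases, then, $\lambda\le\frac14$ and $\|\nabla\hat f(z)\|\le\tau/(4\Lambda)$. By Proposition \ref{prop:hard}(c), some $i$ has $\langle u_i,v\rangle=\partial_i\hat f(z)+\lambda z_i\le-\frac14$. This contradicts $\|v\|\le1/16$.

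It remains to choose $U$, which we do by the usual rotation argument \cite{CDHS1}. Consider an algorithm with $Q-1$ queries, and regard its output as query number $Q$. In the deterministic case take $n=2Q$. On receiving query $t$, choose $u_t$ orthogonal to the first $t$ queries and to $u_1,\dots,u_{t-1}$. All later columns will also be orthogonal to this query. By Proposition \ref{prop:hard}(b), the answer depends only on $u_1,\dots,u_t$, so the construction is consistent. The output has $z_Q=0$, and the algorithm fails.

In the randomized case, let $R'$ bound the norms of the queries, and take $U$ uniformly at random. Answer query $t$ using $\hat f(z_1,\dots,z_t,0,\dots,0)$ in place of $\hat f(z)$. Query $t$ then depends only on the random seed and $u_1,\dots,u_{t-1}$. Its inner product with $u_i$, $i\ge t$, has second moment at most $R'^2/(n-Q)$. For large $n$, all these inner products are smaller than $\eta$ in absolute value with probability at least $3/4$. On this event the answers are the true ones, by Proposition \ref{prop:hard}(b), and the algorithm fails. Averaging gives a fixed $U$ on which it fails with probability at least $3/4$.
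\end{proof}

\noindent Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
Let $\kappa,\nu$ be as in \eqref{eq:kappa}, with $\kappa\ge C$.
\begin{enumerate}
\item[(a)] If $\nu\le c/\ln\ln\kappa$, then $\cN=\Theta(\sqrt\kappa)$.
\item[(b)] For every $\nu$, we have $\cN=\cO\big(\kappa^{1-c/\sqrt{1+\nu}}\big)$. In particular, $\cN=o(\kappa)$ if $\kappa\to\infty$ and $\nu=o(\ln^2\kappa)$.
\item[(c)] If $\nu\ge C\ln^2\kappa$, then $\cN=\Theta(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first reach a point with gap at most $28\bar\Delta$ in $\cO(\sqrt\kappa)$ steps. If $\bar\Delta=\Delta$, there is nothing to do. If $\bar\Delta=LD^2$, one step suffices, since
\[
\phi(T(y_0))\le\ell_f(y^*;y_0)+h(y^*)+\tfrac L2D^2\le\phi(y^*)+LD^2 .
\]
Otherwise $\bar\Delta=\zeta D$ with $\zeta=\epsilon+\sqrt{L\delta}\le LD$. Then $\lceil\sqrt{LD/\zeta}\rceil\le2\sqrt\kappa$ steps of FISTA give a gap of at most $28\zeta D$, by Proposition \ref{prop:fista}.

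From this point, apply Theorem \ref{thm:upper} with $\Gamma=28\bar\Delta$. The choice $m=\lfloor32\nu\rfloor+1$ proves (b) and the upper bound in (c). The choice $J=\lceil\log_2\log_2\kappa\rceil$ proves the upper bound in (a). The lower bound in (c) is Theorem \ref{thm:lower}.

The lower bound in (a) is the convex one of \cite{CDHS2}, which we recall in order to check $\Delta$ and $D$ together. Take $h=0$ and
\[
\hat f(z)=\frac1{2Q}(1-z_1)^2+\frac12\sum_{i<Q}(z_i-z_{i+1})^2 .
\]
This function has $L=4$, $\Delta=1/(2Q)$ and $D=\sqrt Q$. Let $\rho_0=(1-z_1)/Q$, $\rho_i=z_i-z_{i+1}$ and $\rho_Q=0$, so that $\partial_i\hat f=\rho_i-\rho_{i-1}$. If $z_Q=0$, then $Q\rho_0+\sum_{0<i<Q}\rho_i=1$. So some $\rho_i\ge1/(2Q)$, and $\|\nabla\hat f(z)\|\ge\frac12Q^{-3/2}$. The rotation argument above forces $Q$ evaluations for $\epsilon=\frac14Q^{-3/2}$. Here $L\Delta/\epsilon^2=32Q^2$ and $LD/\epsilon=16Q^2$. As $\nu\le1$, we may take $Q=\lfloor\sqrt{\kappa/32}\rfloor$ and rescale.
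\end{proof}

\subsection{Further Discussions}

Theorem \ref{thm:main} shows that the optimal exponent is a discontinuous function of the size of the perturbation. With $L=1$, $\delta=\epsilon^a$ and $\epsilon\to0$, it gives the following values of $\cN$.
\[
\begin{array}{l|c|c}
 & 0\le a<2 & a>2\\ \hline
\Delta=1,\ D=\infty & \Theta(\epsilon^{-2}) & \Theta(\epsilon^{-1})\\
D=1,\ \Delta=\infty & \Theta(\epsilon^{-2+a/2}) & \Theta(\epsilon^{-1/2})
\end{array}
\]
If $D$ is required to bound the diameter of $\dom h$, as in the bounded setting of \cite{Sim}, all the upper bounds remain valid. By Theorem \ref{thm:lower}, the lower bound $\epsilon^{-2+a/2}$ then loses at most one logarithmic factor.

\begin{remark}
When $D=\infty$, the upper bounds in Theorem \ref{thm:main} are attained by one algorithm that does not know $\delta$. Interleave three processes, and stop when one of them produces an $\epsilon$-approximate solution. The first is the proximal gradient method. The second is Algorithm pFISTA with $J=\lceil\log_2\log_2\kappa\rceil$. The third runs Algorithm fFISTA from $y_0$ with $m=1,4,16,\dots$, abandoning each run after the number of steps allowed by Theorem \ref{thm:upper}(a).

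The second process gives the bound in (a). The first gives the bound in (b) when $\nu\ge\ln^2\kappa$. Otherwise, let $\beta$ correspond to the first $m\ge32\nu$ in the list, and put $t=\frac12\beta\ln\kappa\ge c$. The third process then costs $\cO(\kappa\sum_{i\ge0}e^{-2^it})=\cO(\kappa^{1-\beta/2})$, which is the bound in (b).
\end{remark}

\noindent Our results locate the threshold for beating the proximal gradient method, but they do not give the exact order of $\cN$ for $c/\ln\ln\kappa<\nu<C\ln^2\kappa$. For fixed $\nu>0$, the optimal exponent of $\kappa$ is less than $1$, and by Theorem \ref{thm:upper}(b) it is at most $\frac12+e^{-c/\nu}$ when $\nu$ is small. We do not know whether it exceeds $\frac12$ for some fixed $\nu$.

\section{Conclusion}\label{sec:conclusion}

We have studied how much uniform deviation from convexity a problem can bear while still allowing improved convergence. Deviations of order $(\epsilon^2/L)\ln^2\kappa$ can make the problem as hard as a general nonconvex one. For deviations of smaller order, fractional momentum beats the proximal gradient method, even when the perturbation of the gradient is much larger than the tolerance. Outside a polylogarithmic range of $\delta$, the complexity is determined up to absolute constants in all of $L$, $\Delta$, $D$, $\delta$ and $\epsilon$.

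\end{document}
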